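\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\code}[1]{\texttt{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{{\tilde K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Unified Proof of the Loss Bounds for Network Cross-Validation via Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \code{NETCROP} procedure of Chakrabarty, Sengupta and Chen selects a network model by training on overlapping subnetworks and testing on the node pairs between them. Its main guarantee is a pair of loss bounds that rule out underestimation of the model order, proved separately for stochastic blockmodels, degree corrected blockmodels and random dot product graphs. We give one short, self-contained proof for all three models. The excess test loss is essentially a squared Frobenius error. A rank argument makes this error large for every underfitted model, and crude mean square estimates make it small for the true one. The proof recovers the original bounds under the original assumptions. For the last two models it also sharpens the upper bound and allows expected degrees of order $\log n$.
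\end{abstract}

\section{Introduction}

Fitting a stochastic blockmodel (SBM), a degree corrected blockmodel (DCBM) or a random dot product graph (RDPG) requires a choice of model order: the number of communities or the latent dimension. Cross-validation methods for this choice split the nodes \citep{ncv} or the node pairs \citep{ecv}. \citet{csc}, henceforth CSC, proposed \code{NETCROP}, which fits each candidate on several subnetworks and aligns the fits on their common nodes. Their Theorems 1, 3 and 5 bound the excess test loss from below when the candidate order is too small, and from above when it is correct. Their Theorems 2, 4 and 6 conclude that underestimation has vanishing probability.

The proof in CSC, the only one we know of, treats the models one at a time. For blockmodels, the lower bounds locate merged communities by the pigeonhole principle and expand the loss over quadruples of true and estimated labels. The upper bounds track mislabelled node pairs and use the subnetwork clustering theorems of \citet{sonnet}. The RDPG proof uses a uniform rowwise bound for spectral embeddings \citep{survey} and an eigenvalue theorem for random principal submatrices \citep{sublinear}.

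In this paper, three observations replace those arguments. First, each test block is a full rectangle, on which an underfitted prediction has smaller rank than the truth. This gives all the lower bounds at once, without any analysis of the fitted labels or positions. Second, the test edges are independent of the fit, so estimation errors enter the loss through their squares. Mean square estimates are therefore enough, and no uniform rowwise control is needed. Third, label matching and Procrustes alignment are the same least squares problem over two sets of orthogonal matrices, and one triangle inequality handles both. Beyond textbook inequalities we need only the usual spectral norm bound for a random graph, which we also prove.

Several ingredients come from earlier work. The comparison with an oracle loss follows \citet{ncv}, \citet{ecv} and CSC. Squared estimation error is the organizing quantity in the analysis of penalized edge sampling by \citet{pnn}. It also appears in the fission cross-validation of \citet{fcv}, who separate ranks through the smallest signal singular value and treat the DCBM as a rank selection problem. These papers study other splitting schemes, with no stitching step. Our rank argument is the elementary part of the theorem of \citet{ey}, and our clustering step is adapted from \citet{lr}. \citet{tl} split an overspecified embedding into signal and trailing columns, as we do. Alignment through overlaps is studied by \citet{sonnet} and \citet{kaustav}. The proof of the norm bound is that of \citet{bvh}, specialized to graphs.

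Sections \ref{sec:method} and \ref{sec:models} recall the procedure. Section \ref{sec:theory} states the results and checks that they contain those of CSC, and Section \ref{sec:disc} comments on their scope. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

We begin with notation. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\operatorname{Bernoulli}(P_{ij})$, $1\le i<j\le n$, are independent. The matrix $P$ is deterministic, and its diagonal is the one given by the low rank model. We write $K$ for the true order in all three models and $\rho=\rho_n$ for the sparsity parameter.

For a matrix $M$, the row $M_{i\cdot}$ is regarded as a column vector, $M_{T\cdot}$ and $M_{TT'}$ are submatrices, and $M_T=M_{TT}$. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$. For a set of nodes $T$, let
\[
\|M\|_T=\Big(\frac1{|T|}\sum_{i\in T}\|M_{i\cdot}\|^2\Big)^{1/2}.
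\]
A difference inside $\|\cdot\|_T$ is formed on the rows in $T$. Multiplying $M$ on the right by an orthogonal matrix leaves $\|M\|_T$ unchanged. The standard basis vectors are $e_k$. For matrices of fixed size, $O_p$ refers to any norm. ``With high probability'' means with probability tending to one.

\subsection{\code{NETCROP} for Cross-Validation}

The nodes are partitioned uniformly at random, independently of $A$, into an overlap $S_0$ of size $o$ and parts $S_1,\dots,S_s$ of size $m=(n-o)/s$. Put $S_{0q}=S_0\cup S_q$ and $N=o+m$. Each candidate $\K\le K_{\max}$ is fitted on each subnetwork, using only $A_{S_{0q}}$ and possibly independent random seeds. The fits are then stitched on $S_0$ to give predictions $\hat P^{(\K)}_{ij}$ on the test set $\mathbb S^c=\bigcup_{1\le p<q\le s}S_p\times S_q$. The output $\hat K$ minimizes the squared error loss on $\mathbb S^c$, or equivalently its excess over the oracle loss,
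\[
\Delta_\K=\sum_{(i,j)\in\mathbb S^c}\Big[(A_{ij}-\hat P^{(\K)}_{ij})^2-(A_{ij}-P_{ij})^2\Big].
\]

\subsection{Remarks on the Design}

We work in the regime of CSC (Sections 2.2 and 4): there is one repetition, $s\ge2$ and $K$ are fixed, $o\to\infty$ and $m\asymp n$. In particular $N\asymp n$. The overlap may grow arbitrarily slowly. The candidate set $\{1,\dots,K_{\max}\}$ is fixed and contains $K$, and the candidates belong to the same model family as the truth.

\section{\code{NETCROP} for Model Selection}\label{sec:models}

\subsection{Model Selection for Blockmodels}

Let $\hat U_q$ contain the $\K$ leading orthonormal eigenvectors of $A_{S_{0q}}$. Eigenvalues may be ordered by value or by absolute value. For $i\in S_{0q}$, define points $y_i$, weights $w_{q,i}$ and an exponent $a$ by
\[
\begin{array}{llll}
\text{SBM:}& y_i=\sqrt N\,\hat U_{q,i\cdot},& w_{q,i}=1,& a=2;\\[2pt]
\text{DCBM:}& y_i=\hat U_{q,i\cdot}/\|\hat U_{q,i\cdot}\|,& w_{q,i}=\sqrt N\,\|\hat U_{q,i\cdot}\|,& a=1.
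\end{array}
\]
The clustering step returns labels $\hat g_{q,i}$ and centres $\hat v_1,\dots,\hat v_\K$ that minimize $\sum_i\|y_i-\hat v_{\hat g_{q,i}}\|^a$ up to a fixed factor $1+\delta$. For the DCBM, nodes with $\hat U_{q,i\cdot}=0$ are left out of this sum and given label $1$.

Let $\hat C_q$ have rows $e_{\hat g_{q,i}}$. The labels of subnetwork $q\ge2$ are permuted to minimize the number of disagreements with subnetwork $1$ on $S_0$. This is the same as minimizing $\|\hat C_qW-\hat C_1\|_{S_0}$ over permutation matrices $W$. With the matched labels, set
\begin{equation}\label{eq:block}
\hat B_{q,kl}=\frac{\sum A_{ij}}{\sum w_{q,i}w_{q,j}},\qquad
\hat B=\frac1s\sum_{q=1}^s\hat B_q,\qquad
\hat P^{(\K)}_{ij}=w_{p,i}\,w_{q,j}\,\hat B_{\hat g_{p,i}\hat g_{q,j}},
\end{equation}
where the prediction is for $(i,j)\in S_p\times S_q$. Both sums in the ratio run over $i\ne j$ in $S_{0q}$ with $\hat g_{q,i}=k$ and $\hat g_{q,j}=l$. A ratio with zero denominator may be given any finite value. These are the estimators analysed by CSC. The added factors $\sqrt N$ change neither the labels nor the predictions.

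\subsection{Estimating the Latent Dimension of RDPG}

Let $\hat X_q=\hat U_q|\hat\Lambda_q|^{1/2}$ be formed from the $K_{\max}$ leading eigenpairs of $A_{S_{0q}}$. (Replacing negative eigenvalues by zero would not affect the proof.) Let $\hat W_1=I$, and for $q\ge2$ let $\hat W_q$ minimize $\|\hat X_qW-\hat X_1\|_{S_0}$ over orthogonal matrices of order $K_{\max}$. If $\hat X_q^{(\K)}$ denotes the first $\K$ columns of $\hat X_q\hat W_q$, the prediction is
\begin{equation}\label{eq:rdpg}
\hat P^{(\K)}_{S_pS_q}=\hat X^{(\K)}_{p,S_p\cdot}\big(\hat X^{(\K)}_{q,S_q\cdot}\big)^\top .
\end{equation}

\section{Theoretical Results}\label{sec:theory}

In all three models, $P$ has rank $K$, comparable nonzero eigenvalues and evenly spread eigenvectors. We state this as a common assumption.

\begin{assumption}[All models]\label{as:all}
We have $\rho=\Omega(n^{-1}\log n)$, $\rho=O(1)$ and $P=\rho Z\Gamma Z^\top$, where $Z\in\R^{n\times K}$ satisfies $Z^\top Z=nI$ and $\Gamma$ is symmetric. For a constant $c$, all rows of $Z$ have norm at most $c$ and all eigenvalues of $\Gamma$ lie in $[c^{-1},c]$.
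\end{assumption}

\begin{assumption}[Blockmodels]\label{as:block}
We have $P_{ij}=\rho\,\psi_i\psi_jB_{0,g_ig_j}$ for labels $g_i\in\{1,\dots,K\}$ and a fixed positive definite $B_0$. For constants $\gamma,\psi_0>0$, every community has at least $\gamma n$ nodes and $\psi_0\le\psi_i\le1$. In the SBM, every $\psi_i$ equals $1$.
\end{assumption}

Assumption \ref{as:block} supplies the factorization in Assumption \ref{as:all}. For blockmodels we always take
\begin{equation}\label{eq:Z}
t_k=\Big(\frac1n\sum_{i:\,g_i=k}\psi_i^2\Big)^{1/2}\in[\psi_0\sqrt\gamma,1],\qquad
Z_{i\cdot}=\frac{\psi_i}{t_{g_i}}e_{g_i},\qquad
\Gamma=\diag(t)B_0\diag(t).
\end{equation}

\begin{theorem}\label{thm:loss}
Suppose that Assumption \ref{as:all} holds, together with Assumption \ref{as:block} for the SBM and DCBM. There is a constant $c'>0$ such that, with high probability,
\begin{equation}\label{eq:lower}
\Delta_\K\ge c's(s-1)m^2\rho^2\quad\text{for all }\K<K.
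\end{equation}
At the true order,
\begin{equation}\label{eq:upper}
|\Delta_K|=\begin{cases}O_p(n\rho)&\text{for the SBM},\\ O_p\big((n\rho)^{3/2}\big)&\text{for the DCBM and RDPG}.\end{cases}
\end{equation}
\end{theorem}

The event $\hat K<K$ requires $\Delta_\K\le\Delta_K$ for some $\K<K$. The bound \eqref{eq:lower} is of order $(n\rho)^2$ and $n\rho\to\infty$, so it dominates \eqref{eq:upper}. This proves the next statement.

\begin{theorem}\label{thm:cons}
Under the conditions of Theorem \ref{thm:loss}, $\Pr(\hat K<K)\to0$.
\end{theorem}

The lower bound \eqref{eq:lower} is the one stated by CSC for each model. Each of their three assumptions keeps $P_{ij}/\rho$ bounded away from zero, which forces $\rho=O(1)$. We now compare the remaining conditions and the upper bounds.

\subsection{Theory for SBM}

Assumption 1 of CSC includes our Assumption \ref{as:block} and $\rho=\Omega(n^{-1}\log n)$. Their upper bound has order $s(s-1)m^2(o+m)^{-1}\rho\asymp n\rho$, as in \eqref{eq:upper}. Hence their Theorems 1 and 2 follow.

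\subsection{Theory for DCBM}

Assumption 2 of CSC includes our Assumption \ref{as:block} and requires $\rho\gg n^{-1/3}$. Their upper bound has order $s(s-1)m^2n^{-1/2}\rho^{1/2}\asymp n^{3/2}\rho^{1/2}$. Ours is $\rho$ times this, so their Theorems 3 and 4 follow. For comparison, the DCBM guarantees for the procedures of \citet{fcv} and \citet{pnn} assume at least $\rho\gg n^{-1/2}$, although the latter also excludes overestimation.

\subsection{Theory for RDPG}

Assumption 3 of CSC gives an eigendecomposition $P=\rho U\Lambda^0U^\top$ with the diagonal entries of $\Lambda^0$ of order $n$ and $\max_i\|U_{i\cdot}\|^2=O(1/n)$. It also requires $\rho\gg n^{-1/2}\log^2n$. Thus Assumption \ref{as:all} holds with $Z=\sqrt n\,U$ and $\Gamma=\Lambda^0/n$. Their upper bound has order $s(s-1)m^2\rho N^{-1/2}\log^2N\asymp n^{3/2}\rho\log^2n$. Ours is $\rho^{1/2}/\log^2n$ times this, so their Theorems 5 and 6 follow. The calculation in CSC is carried out with the rotations that align each embedding to the true positions. Ours uses the rotations $\hat W_q$ that the algorithm computes.

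\section{Discussion}\label{sec:disc}

The lower bound uses only the rank of the predictions and their independence from the test edges. It therefore holds for any training method whose predictions on each test block have rank at most $\K$. For such a method, ruling out underestimation reduces to showing that the total squared error in predicting $P$ at the true order is of smaller order than $n^2\rho^2$. Like the results of CSC, ours do not address overestimation. We also do not claim that the exponent $3/2$ in \eqref{eq:upper} is optimal.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section*{Appendix}

Appendix \ref{app:proof} proves Theorem \ref{thm:loss}. The upper bound uses the standard estimate
\begin{equation}\label{eq:norm}
\|A-P\|=O_p(\sqrt{n\rho})
\end{equation}
\citep[Theorem 5.2]{lr}, which is proved in Appendix \ref{app:norm} for completeness.

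\section{Proofs of Theoretical Results}\label{app:proof}

Call a deterministic $F\in\R^{n\times K}$ \emph{regular} if its rows are uniformly bounded and the eigenvalues of $F^\top F/n$ are bounded away from zero. The matrices $Z$ and $Z\Gamma^{1/2}$ are regular. In a blockmodel, so is the membership matrix $C$ with rows $e_{g_i}$.

\begin{lemma}\label{lem:sample}
Let $F$ be regular and let $T$ be one of $S_0$, $S_q$, $S_{0q}$. Then
\[
G:=|T|^{-1}F_{T\cdot}^\top F_{T\cdot}=n^{-1}F^\top F+O_p(|T|^{-1/2}).
\]
Consequently, with high probability, $\|FH\|_T\asymp\|H\|_F$ uniformly over all matrices $H$ with $K$ rows.
\end{lemma}

\begin{proof}
Each entry of $G$ is the mean of a sample drawn without replacement from a bounded population. It is unbiased and has variance $O(1/|T|)$. For the second claim, use $\|FH\|_T^2=\tr(H^\top GH)$ and $|T|\to\infty$.
\end{proof}

\begin{lemma}\label{lem:holdout}
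Let $D_\K^2=\sum_{\mathbb S^c}(\hat P^{(\K)}_{ij}-P_{ij})^2$. Then $\Delta_\K=D_\K^2+O_p(\sqrt\rho\,D_\K)$.
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
\Delta_\K=D_\K^2-2\sum_{\mathbb S^c}(A_{ij}-P_{ij})(\hat P^{(\K)}_{ij}-P_{ij}).
\]
Condition on the partition, the training edges and the seeds. The predictions are then fixed, and the test edges remain independent with means $P_{ij}\le c^3\rho$. The last sum has conditional mean zero and variance at most $c^3\rho D_\K^2$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}, Case 1: $\K<K$}

By Lemma \ref{lem:sample}, with high probability all $K$ singular values of every $Z_{S_q\cdot}$ are at least $\sqrt{m/2}$. Then $P_{S_pS_q}=\rho Z_{S_p\cdot}\Gamma Z_{S_q\cdot}^\top$ has rank $K$, and its nonzero singular values are at least $m\rho/(2c)$. By \eqref{eq:block} or \eqref{eq:rdpg}, the block $\hat P^{(\K)}_{S_pS_q}$ has rank at most $\K<K$. It therefore annihilates some unit vector $x$ in the row space of $P_{S_pS_q}$, and
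\[
\|\hat P^{(\K)}_{S_pS_q}-P_{S_pS_q}\|_F\ge\|P_{S_pS_q}x\|\ge m\rho/(2c).
\]
Summing the squares over $p<q$ gives $D_\K^2\ge\binom s2m^2\rho^2/(4c^2)$. Hence $\sqrt\rho/D_\K\to0$ in probability, and Lemma \ref{lem:holdout} gives $\Delta_\K\ge D_\K^2/2$ with high probability. This proves \eqref{eq:lower} for all three models. \qed

\subsection{Proof of Theorem \ref{thm:loss}, Case 2: $\K=K$}

Put $\epsilon=(n\rho)^{-1/2}$, so that $\epsilon\to0$ and $N^{-1/2}=O(\epsilon)$. Let $\eta=\epsilon$ for the SBM and $\eta=\sqrt\epsilon$ for the other two models. For each model we will find a regular $F$, a bounded $K\times K$ matrix $M$ with $P=\rho FMF^\top$, and matrices $\hat F_q,\hat M$ such that
\begin{equation}\label{eq:goal}
\hat P^{(K)}_{S_pS_q}=\rho\,\hat F_{p,S_p\cdot}\hat M\hat F_{q,S_q\cdot}^\top,\qquad
\|\hat F_q-F\|_{S_{0q}}=O_p(\eta),\qquad \hat M=M+O_p(\eta).
\end{equation}
This suffices. The outer factors have Frobenius norm $O_p(\sqrt n)$ and error $O_p(\sqrt n\,\eta)$, so replacing the three factors one at a time gives $D_K=O_p(n\rho\eta)$. Since $\sqrt\rho=O(n\rho\eta)$, Lemma \ref{lem:holdout} gives $|\Delta_K|=O_p(n^2\rho^2\eta^2)$, which is \eqref{eq:upper}.

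We need one lemma for fitting and one for stitching. Call a quantity attached to subnetwork $q$ \emph{local} if it is determined by $A$, the set $S_{0q}$ and the seeds. In other words, it does not depend on which nodes of $S_{0q}$ form the overlap.

\begin{lemma}\label{lem:fit}
Let $V=S_{0q}$, and let $\hat U,\hat\Lambda$ contain the $K$ leading eigenpairs of $A_V$. The other eigenvalues are $O_p(\sqrt{n\rho})$, and there are local orthogonal matrices $Q_q,Q_q'$ with
\begin{align}
\|\sqrt N\,\hat U-ZQ_q\|_V&=O_p(\epsilon),\label{eq:U}\\
\|\rho^{-1/2}\hat U|\hat\Lambda|^{1/2}-Z\Gamma^{1/2}Q'_q\|_V&=O_p(\epsilon).\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
Let $E=A_V-P_V$, so that $\|E\|=O_p(n\rho\epsilon)$ by \eqref{eq:norm}. By Lemma \ref{lem:sample}, with high probability $P_V$ has $K$ positive eigenvalues of order $n\rho$, and its other eigenvalues vanish. By Weyl's inequality, the diagonal of $\hat\Lambda$ is positive and of order $n\rho$ with high probability, and the other eigenvalues of $A_V$ are at most $\|E\|$ in absolute value. The eigenvalue equation reads
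\begin{equation}\label{eq:eig}
\hat U=P_V\hat U\hat\Lambda^{-1}+E\hat U\hat\Lambda^{-1}.
\end{equation}

The first term on the right has the form $N^{-1/2}Z_{V\cdot}H$ for a $K\times K$ matrix $H$. The second has Frobenius norm $O_p(\epsilon)$. Since $\hat U^\top\hat U=I$, we get $H^\top(N^{-1}Z_{V\cdot}^\top Z_{V\cdot})H=I+O_p(\epsilon)$. The middle factor is $I+O_p(\epsilon)$ by Lemma \ref{lem:sample}, so $H^\top H=I+O_p(\epsilon)$. Replacing the singular values of $H$ by $1$ gives an orthogonal $Q_q=H+O_p(\epsilon)$, and \eqref{eq:U} follows.

Next write $P_V=XX^\top$ with $X=\sqrt\rho\,Z_{V\cdot}\Gamma^{1/2}$. Multiplying \eqref{eq:eig} by $\hat\Lambda^{1/2}$ gives $\hat U\hat\Lambda^{1/2}=XJ+E\hat U\hat\Lambda^{-1/2}$, where $J=X^\top\hat U\hat\Lambda^{-1/2}$. The remainder has Frobenius norm $O_p(1)$, and
\[
J^\top J=\hat\Lambda^{-1/2}\hat U^\top(A_V-E)\hat U\hat\Lambda^{-1/2}=I+O_p(\epsilon).
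\]
As before, there is an orthogonal $Q_q'=J+O_p(\epsilon)$. Dividing by $\sqrt{N\rho}$ gives \eqref{eq:X}.
\end{proof}

\begin{lemma}\label{lem:stitch}
Let $F$ be regular and let $\mathcal G$ be a set of orthogonal matrices of order $K'$. For each $q$, suppose that $Y_q\in\R^{N\times K'}$ and $R_q\in\R^{K\times K'}$ are local, that $\|Y_q-FR_q\|_{S_{0q}}=O_p(\eta)$, and that $R_qW_q=R_1$ for some $W_q\in\mathcal G$. If $\hat W_q$ minimizes $\|Y_qW-Y_1\|_{S_0}$ over $W\in\mathcal G$, then
\[
\|Y_q\hat W_q-FR_1\|_{S_{0q}}=O_p(\eta).
\]
\end{lemma}

\begin{proof}
Let $b_q=\|Y_q-FR_q\|_{S_0}$. Given $A$, $S_{0q}$ and the seeds, $S_0$ is a uniform subset of $S_{0q}$ of size $o$. So $b_q^2$ has conditional mean $\|Y_q-FR_q\|^2_{S_{0q}}$, and $b_q=O_p(\eta)$ by Markov's inequality. The choice $W=W_q$ shows that the minimum is at most $b_q+b_1$. Hence
\[
\|F(R_q\hat W_q-R_1)\|_{S_0}\le b_q+\|Y_q\hat W_q-Y_1\|_{S_0}+b_1\le2(b_q+b_1)=O_p(\eta).
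\]
By Lemma \ref{lem:sample}, the same matrix is $O_p(\eta)$ in $\|\cdot\|_{S_{0q}}$. Adding $(Y_q-FR_q)\hat W_q$ finishes the proof.
\end{proof}

\paragraph{Proof of \eqref{eq:goal} for RDPG.}
Take $F=Z\Gamma^{1/2}$, $M=\hat M=I$ and $Y_q=\rho^{-1/2}\hat X_q$. The first $K$ columns of $Y_q$ obey \eqref{eq:X}. Each of the other $K_{\max}-K$ columns has squared $\|\cdot\|_{S_{0q}}$ norm $O_p(\sqrt{n\rho})/(N\rho)=O_p(\eta^2)$. So Lemma \ref{lem:stitch} applies to the orthogonal group of order $K_{\max}$, with $R_q=[\,Q'_q\ \ 0\,]$ and $W_q=\diag(Q_q'^\top Q'_1,I)$. Keeping the first $K$ columns in its conclusion gives
\[
\|\rho^{-1/2}\hat X^{(K)}_q-FQ'_1\|_{S_{0q}}=O_p(\eta).
\]
Thus \eqref{eq:goal} holds with $\hat F_q=\rho^{-1/2}\hat X_q^{(K)}Q_1'^\top$.

\paragraph{Proof of \eqref{eq:goal} for SBM and DCBM.}
In both models $\epsilon^a=\eta^2$. Fix $V=S_{0q}$, and drop the index $q$ from the labels and weights.

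\emph{Labels.} Set $v_k=Q_q^\top e_k/t_k$ for the SBM and $v_k=Q_q^\top e_k$ for the DCBM. These centres are at least $\sqrt2$ apart, and
\[
\sum_i\|y_i-v_{g_i}\|^a=O_p(N\eta^2).
\]
For the SBM this restates \eqref{eq:U}, by \eqref{eq:Z}. For the DCBM it follows from \eqref{eq:U} by Cauchy--Schwarz, because $\|Z_{i\cdot}\|\ge\psi_0$ and
\[
\Big\|\frac{x}{\|x\|}-\frac{z}{\|z\|}\Big\|\le\frac{2\|x-z\|}{\|z\|}.
\]
The omitted zero rows number $O_p(N\epsilon^2)$, again by \eqref{eq:U} and $\|Z_{i\cdot}\|\ge\psi_0$. Approximate optimality now gives $\sum_i\|y_i-\hat v_{\hat g_i}\|^a=O_p(N\eta^2)$ as well.

Call node $i$ \emph{good} if $y_i$ is defined and lies within $1/3$ of both $v_{g_i}$ and $\hat v_{\hat g_i}$. All but $O_p(N\eta^2)$ nodes are good. With high probability, every community has at least $\gamma N/2$ nodes in $V$ by Lemma \ref{lem:sample}, and hence has a good node. Good nodes with the same estimated label belong to the same community, because $4/3<\sqrt2$. The good nodes of the $K$ communities thus use $K$ disjoint nonempty sets of labels, and each set must be a singleton. Therefore $\|\hat C_q-CR_q\|_V=O_p(\eta)$, where $R_q$ is the (local) permutation matrix that minimizes this distance.

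Apply Lemma \ref{lem:stitch} to $C$, $Y_q=\hat C_q$ and the permutation matrices. It shows that every matched membership matrix is within $O_p(\eta)$ of $CR_1$. Renaming the labels in all subnetworks at once does not change the predictions. We may therefore assume that the matched membership matrix, now written $\hat C$, satisfies $\|\hat C-C\|_V=O_p(\eta)$.

\emph{Outer factors.} Take $(F,M)=(C,B_0)$ for the SBM and $(F,M)=(Z,\Gamma)$ for the DCBM. Then $F_{i\cdot}=\theta_ie_{g_i}$, where $\theta_i=\|F_{i\cdot}\|$ is bounded above and away from zero. We have $\|w-\theta\|_V=O_p(\epsilon)$: the difference is zero for the SBM, and for the DCBM this is \eqref{eq:U} with the reverse triangle inequality. Let $\hat F_q$ have rows $w_ie_{\hat g_i}$ and let $\hat M=\hat B/\rho$. The first part of \eqref{eq:goal} is then \eqref{eq:block}. The second follows from
\[
\|w_ie_{\hat g_i}-\theta_ie_{g_i}\|\le|w_i-\theta_i|+\theta_i\|e_{\hat g_i}-e_{g_i}\|.
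\]

\emph{Middle factor.} Let $\mu_k=N^{-1}\sum_{i\in V:\,g_i=k}\theta_i$. These numbers are bounded, and with high probability they are bounded away from zero. Since $N^{-1}C_{V\cdot}^\top F_{V\cdot}=\diag(\mu)$, Cauchy--Schwarz shows that
\[
L=N^{-1}\hat C^\top F_{V\cdot}\quad\text{and}\quad\hat L=N^{-1}\hat C^\top\hat F_q
\quad\text{both equal}\quad\diag(\mu)+O_p(\eta).
\]
The numerator of $\hat B_{q,kl}$ is the $(k,l)$ entry of
\[
\hat C^\top A_V\hat C=N^2\rho\,LML^\top+\hat C^\top(A_V-P_V)\hat C .
\]
The last term has norm at most $N\|A-P\|=O_p(N^2\rho\epsilon)$, whatever the labels are. So the numerator is $N^2\rho\,(\mu_k\mu_lM_{kl}+O_p(\eta))$. The denominator is $N^2\hat L_{kk}\hat L_{ll}$ minus the terms with $i=j$, which total at most $\sum_iw_i^2\le KN$. It therefore equals $N^2(\mu_k\mu_l+O_p(\eta))$. Dividing gives $\hat B_q/\rho=M+O_p(\eta)$, and averaging over $q$ gives the last part of \eqref{eq:goal}. \qed

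\section{The Spectral Norm Bound}\label{app:norm}

We prove \eqref{eq:norm} by the comparison method of \citet{bvh}. The matrix $P-\E A$ is diagonal with norm $O(\rho)$, so it suffices to bound $\|A-\E A\|$. Let $r=\lceil2c^3n\rho\rceil$ and let $A'$ be an independent copy of $A$. By Jensen's inequality,
\[
\E\|A-\E A\|^{2r}\le\E\tr(A-A')^{2r}.
\]
The entries of $A-A'$ are symmetrically distributed on $\{0,\pm1\}$ and are nonzero with probability at most $r/n$. Expand the trace over closed walks of length $2r$. Only the walks that use every edge an even number of times contribute. If such a walk visits $v$ vertices, it has between $v-1$ and $r$ distinct edges. So $v\le r+1$, and the walk contributes at most $(r/n)^{v-1}$.

Group these walks into classes under renaming of the vertices. A class has at most $n^v$ members, so it contributes at most $nr^{v-1}$. On a set of $2r$ vertices, the same class has $2r(2r-1)\cdots(2r-v+1)\ge2r\cdot r^{v-1}$ members. Let $\Xi$ be a symmetric $2r\times2r$ matrix with zero diagonal and independent uniform signs above it. Each of those members contributes $1$ to $\E\tr\Xi^{2r}$, and no walk contributes a negative amount. Therefore
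\[
\E\tr(A-A')^{2r}\le\frac n{2r}\,\E\tr\Xi^{2r}\le n\,\E\|\Xi\|^{2r}.
\]

The unit sphere of $\R^{2r}$ has a $1/4$-net of at most $9^{2r}$ points, and $\|\Xi\|\le2\max_x|x^\top\Xi x|$ over this net \citep[Lemmas 5.2 and 5.4]{versh}. Each $x^\top\Xi x$ is a weighted sum of independent signs with variance at most $2$. Its moment of order $2r$ is at most the Gaussian value $2^r(2r-1)!!\le(2r)^r$. Summing over the net gives $\E\|\Xi\|^{2r}\le18^{2r}(2r)^r$. Since $r\asymp n\rho=\Omega(\log n)$,
\[
\big(\E\|A-\E A\|^{2r}\big)^{1/(2r)}\le18\,n^{1/(2r)}\sqrt{2r}=O(\sqrt{n\rho}),
\]
and Markov's inequality gives \eqref{eq:norm}. \qed

\end{document}
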